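# UNIVERSAL TWO-SIDED BOUNDS FOR THE MAXIMUM OF THE CUSUM PROCESS AND FOR SCANS WITH CONCAVE BOUNDARIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a CUSUM (Lindley) process with i.i.d. real increments, we find a closed expression $\Lambda$ of Spitzer's type such that the probability $P$ of exceeding a threshold $h\ge0$ during $[0,n]$ satisfies $1-e^{-\Lambda}\le P\le\Lambda$. This holds for every distribution and every $n$, and both bounds are best possible. The same inequalities hold for every scan that compares the sum over each segment with a concave function of its length, nonnegative at zero. In that case $\Lambda$ is given by an explicit recursion requiring $O(n^3)$ convolutions. This covers generalized likelihood ratio scans in all one-parameter exponential families with a known baseline. For Bernoulli, Poisson and normal data with an unknown baseline mean, a conditional version holds with the lower bound $\Lambda/(1+\Lambda)$. For finite log-likelihood ratio increments and $h\ge5$, the quantity $e^{-\Lambda}$ approximates the null distribution function of the CUSUM maximum within $4(1+h)e^{-h}$, uniformly in $n$ and in the two distributions.

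## 1. Introduction

Given independent and identically distributed (i.i.d.) real random variables $Y_1,Y_2,\ldots$ with partial sums $S_n$, the cumulative-sum (CUSUM) process and its running maximum are
$$
W_0=0,\qquad W_t=\max\{W_{t-1}+Y_t,\,0\},\qquad \max_{[0,n]}W_t=\max_{0\le a\le b\le n}(S_b-S_a). \tag{1.1}
$$
Lindley [17] used this process for waiting times in a queue, and Page [21] for detecting a change in distribution. With log-likelihood ratio increments, the maximum is the likelihood ratio statistic for a transient change [5], and its null tail is the probability of a false alarm.

Spitzer [24] expressed the law of $W_n$ through the laws of $S_1,\ldots,S_n$, with no assumption on the increments. The theory of the maximum is mostly asymptotic. Iglehart [12], Karlin and Dembo [14] and Siegmund [22] treated increments with exponential moments, and Asmussen [3] treated subexponential ones. For integer increments, Mercier and Daudin [19] compute the exact law from powers of a transition matrix whose size grows with the threshold.

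Baron and Malov [6] sought thresholds that are valid for finite samples and arbitrary distributions. They combined Spitzer's identity with Doob's inequality
$$
\mathbb P\{\max_{[0,n]}W_t\ge h\}\le e^{-h}\,\mathbb Ee^{W_n}, \tag{1.2}
$$
which holds when $\mathbb Ee^{Y_1}=1$. Their simulations show that (1.2) and Iglehart's approximation both deteriorate for very small and very large changes. They also conjectured that the maximum admits no Spitzer identity in closed form.

When the size of the change is unknown, the constant threshold becomes a concave function $g$, and an alarm is raised if
$$
S_b-S_a>g(b-a)\quad\text{for some }0\le a<b\le n. \tag{1.3}
$$
Examples are the generalized likelihood ratio (GLR) rule of Lorden [18] and the multiscale test of Dümbgen and Spokoiny [8]. The scalar Markov recursion in (1.1) is then lost. Siegmund and Venkatraman [23] and Kabluchko and Wang [13] found the asymptotics for square-root boundaries. Finite-sample critical values usually come from simulation or from Bonferroni bounds; see Walther and Perry [25].

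In this article, we show that the probability $P_n$ of (1.3) is determined, up to a term of the order of its square, by a formula of Spitzer's type. For every increment distribution, every $n$ and every concave $g$ with $g(0)\ge0$, we compute a number $\Lambda_n$ from the marginal laws of $S_1,\ldots,S_n$ and prove that
$$
1-e^{-\Lambda_n}\le P_n\le\Lambda_n. \tag{1.4}
$$
Thus a test with $\Lambda_n=0.05$ has a true level between $0.0487$ and $0.05$. For CUSUM, $\Lambda_n$ has a closed form. For other concave boundaries, it is given by a finite triangular recursion. To our knowledge, no formula with this guarantee was available in either case. We do not obtain $P_n$ exactly, so the conjecture of [6] is not decided here. What (1.4) shows is that any obstruction lies in a term of size at most $\Lambda_n^2/2$.

The number $\Lambda_n$ is the expected number of connected components of the union of all segments $[a,b]$ satisfying the inequality in (1.3). Whether a given point belongs to this union depends on two independent walks, one running in each direction from the point. Spitzer's method applies to each of them, and no two-barrier problem (as in Kemperman [15]) has to be solved.

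Several ingredients are classical. Counting components as vertices minus edges is the idea behind Hunter's inequality [11] and the Euler characteristic method [2]. Our recursion is a first-passage decomposition along tangent lines, in the spirit of Durbin [9]. The lower bound in (1.4) rests on a renewal inequality for "new better than used" lifetimes [4, Chap. 6], which we reprove in discrete time.

Section 2 derives the closed form for CUSUM, and Section 3 derives the recursion for concave boundaries. Section 4 proves (1.4) and a conditional version. Section 5 gives conditions under which $e^{-\Lambda_n}$ approximates $1-P_n$ even when $P_n$ is not small. Applications are in Section 6, and the Appendix proves a sharper rate for CUSUM.

## 2. Spitzer's approach and exact computation of the expected number of clusters

This section introduces clusters and extends Spitzer's factorization to the best segments around a point or a step. The closed form for CUSUM follows directly.

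Fix $n\ge1$ and a *boundary* $g:\{0,\ldots,n\}\to\mathbb R$ with $g(0)\ge0$. A *segment* is a real interval $[a,b]$ with integer endpoints $0\le a\le b\le n$. Its *length* is $b-a$ and its *score* is $S_b-S_a$. It is *significant* if its score exceeds $g(b-a)$.

The connected components of the union of all significant segments are called *clusters*. Let $N$ be their number, and put
$$
P_n=\mathbb P\{N\ge1\},\qquad \Lambda_n=\mathbb EN .
$$

A *site* $e$ is either a *point* $t\in\{0,\ldots,n\}$, with $\operatorname{sign}(e)=1$, or a *step* $[t-1,t]$, $1\le t\le n$, with $\operatorname{sign}(e)=-1$. A site is *covered* if a significant segment contains it. Every cluster has one more point than it has steps, so
$$
N=\sum_e\operatorname{sign}(e)\,\mathbf 1\{e\text{ is covered}\}. \tag{2.1}
$$

We use the rescaled Bell polynomials $\widetilde B_k(x_\bullet)=\widetilde B_k(x_1,\ldots,x_k)$ of [6]. They are defined by either of the equivalent formulas
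$$
\sum_{k\ge0}z^k\widetilde B_k(x_\bullet)=\exp\sum_{m\ge1}\frac{z^m}{m}x_m,
\qquad
\widetilde B_k(x_\bullet)=\sum_{\sum_m mr_m=k}\ \prod_{m}\frac{x_m^{r_m}}{m^{r_m}r_m!}, \tag{2.2}
$$
where the series are formal. They satisfy
$$
k\widetilde B_k(x_\bullet)=\sum_{m=1}^kx_m\widetilde B_{k-m}(x_\bullet),
\qquad
\widetilde B_k(x_\bullet+y_\bullet)=\sum_{j=0}^k\widetilde B_j(x_\bullet)\widetilde B_{k-j}(y_\bullet). \tag{2.3}
$$
The arguments may be finite signed measures on $\mathbb R$. Products are then convolutions, and $\widetilde B_0=\delta_0$.

Let $\mu_m$ be the law of $S_m$. For an interval $A$, let $\mu_m^A$ be its restriction to $\{x:x/m\in A\}$. Define
$$
K_m^A=\widetilde B_m(2\mu_\bullet^A),\qquad
V_m^c=K_m^{(-\infty,c]},\qquad
\beta_m^c=\widetilde B_m\big(\mu_\bullet^{(c,\infty)}-\mu_\bullet^{(-\infty,c]}\big). \tag{2.4}
$$
For the next two lemmas, fix real slopes $c_1\ge\cdots\ge c_r$. They divide the line into $A_1=(c_1,\infty)$, $A_i=(c_i,c_{i-1}]$ for $2\le i\le r$, and $A_{r+1}=(-\infty,c_r]$.

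**Lemma 2.1 (Spitzer's identity for several slopes).** *Let $\tau_i$ be the first point of maximum of $S_j-c_ij$ over $0\le j\le t$, and let $\tau_0=0$, $\tau_{r+1}=t$. For nonnegative integers $m_i$ with sum $t$,*
$$
\mathbb P\{\tau_i-\tau_{i-1}=m_i,\ S_{\tau_i}-S_{\tau_{i-1}}\in dy_i,\ 1\le i\le r+1\}
=\prod_{i=1}^{r+1}\widetilde B_{m_i}(\mu_\bullet^{A_i})(dy_i).
$$

*Proof.* We use the following form of Spitzer's combinatorial lemma [24], for which see [1]. Take a uniform random permutation of $\{1,\ldots,t\}$, independent of the walk. To each cycle $C$ assign the vector $(|C|,\sum_{j\in C}Y_j)$, and join these vectors in order of decreasing slope. The resulting function has the law of the least concave majorant of $(S_j)_{j\le t}$.

This is usually stated when no two subsets of increments have the same mean. The general case follows by adding independent $N(0,\varepsilon)$ variables to the increments and letting $\varepsilon\to0$, since both functions are continuous in the increments.

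The vector $(\tau_i,S_{\tau_i})$ is the sum of the pieces of the majorant with slope above $c_i$. The permutation has $r_m$ cycles of each length $m$ with probability $\prod_m(m^{r_m}r_m!)^{-1}$, and the cycle sums are then independent with laws $\mu_m$. Classifying the cycles by the interval $A_i$ containing their slope and using (2.2) gives the product. ∎

For a site $e$ and $1\le i\le r$, consider the segments containing $e$ that maximize
$$
\text{score}-c_i\cdot\text{length}.
$$
Let $l_i=l_i(e)$ and $x_i=x_i(e)$ be the length and the score of the shortest one. It is unique, because the two endpoints are optimized separately. Put $(l_0,x_0)=(0,0)$ and $(l_{r+1},x_{r+1})=(n,S_n)$.

**Lemma 2.2 (Signed factorization).** *For nonnegative integers $m_i$ with sum $n$,*
$$
\sum_e\operatorname{sign}(e)\,\mathbb P\{l_i-l_{i-1}=m_i,\ x_i-x_{i-1}\in dy_i,\ 1\le i\le r+1\}
=\beta_{m_1}^{c_1}(dy_1)\prod_{i=2}^{r+1}K_{m_i}^{A_i}(dy_i). \tag{2.5}
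$$

*Proof.* Let $e$ be a point $t$. The optimal extensions to the left and to the right are the times $\tau_i$ of the independent walks $(S_t-S_{t-j})_{j\le t}$ and $(S_{t+j}-S_t)_{j\le n-t}$. Apply Lemma 2.1 to both.

Summing over $t$ means summing over all decompositions $m_i=m_i'+m_i''$, with $t=\sum_im_i'$. By (2.3), the points therefore contribute $\prod_{i=1}^{r+1}K_{m_i}^{A_i}(dy_i)$.

For a step $[t-1,t]$, the two walks have lengths $t-1$ and $n-t$, and the independent vector $(1,Y_t)$ is added to $(l_1,x_1)$. Hence the steps contribute the same product, with the first factor replaced by $\mu_1*K_{m_1-1}^{A_1}$ (zero if $m_1=0$).

The difference of the two first factors is the coefficient of $z^{m_1}$ in
$$
(\delta_0-z\mu_1)*\exp\sum_m\frac{z^m}{m}2\mu_m^{A_1}
=\exp\sum_m\frac{z^m}{m}\big(2\mu_m^{A_1}-\mu_m\big),
$$
where we used $\mu_m=\mu_1^{*m}$. This coefficient is $\beta_{m_1}^{c_1}$. ∎

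**Theorem 2.1 (Closed form for CUSUM).** *For any distribution of increments and any constant boundary $g\equiv h\ge0$,*
$$
\Lambda_n=\sum_{k=1}^n\widetilde B_{n-k}\big(2\mathbb P\{S_1\le0\},\ldots,2\mathbb P\{S_{n-k}\le0\}\big)\ \beta_k^0\big((h,\infty)\big). \tag{2.6}
$$

*Proof.* Take $r=1$ and $c_1=0$. A site is covered exactly when $x_1>h$. By (2.1) and (2.5),
$$
\Lambda_n=\sum_{k=0}^n\beta_k^0((h,\infty))\,V_{n-k}^0(\mathbb R).
$$
The term $k=0$ vanishes, and total mass is multiplicative under convolution. ∎

For example, (2.6) gives
$$
\Lambda_2=2\mathbb P\{Y_1\le0\}\mathbb P\{Y_1>h\}+\mathbb P\{Y_1>0,\,Y_2>0,\,S_2>h\},
$$
which equals $P_2$.

The relation to Spitzer's identity is most visible for exponential moments. His identity reads $\mathbb Ee^{\lambda W_n}=\widetilde B_n\big(1+\mathbb E(e^{\lambda S_\bullet}-1)^+\big)$ for $\lambda>0$. Replacing the positive part by the absolute value bounds the maximum.

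**Corollary 2.1.** *If $\lambda>0$ and $\mathbb Ee^{\lambda Y_1}<\infty$, then*
$$
\mathbb E\exp\{\lambda\max_{[0,n]}W_t\}\le\widetilde B_n\big(1+\mathbb E|e^{\lambda S_\bullet}-1|\big).
$$

*Proof.* Take $r=1$, $c_1=0$, and a point $t^*$ with $x_1(t^*)=\max_{[0,n]}W_t$. The value of $x_1$ at a step is at most its value at either endpoint. Pairing each step with its endpoint farther from $t^*$ gives
$$
e^{\lambda x_1(t^*)}\le\sum_e\operatorname{sign}(e)\,e^{\lambda x_1(e)}.
$$
By (2.5) and (2.3), the right side has mean $\widetilde B_n(y_\bullet)$, where
$$
y_m=\mathbb E[e^{\lambda S_m};S_m>0]+\mathbb E[2-e^{\lambda S_m};S_m\le0]=1+\mathbb E|e^{\lambda S_m}-1|.\qquad∎
$$

## 3. Bell polynomials and recursive computation for concave boundaries

We now compute $\Lambda_n$ for a concave boundary. Thus the slopes
$$
c_k=g(k)-g(k-1),\qquad 1\le k\le n,
$$
are nonincreasing, and $g(l)\le g(k)+c_k(l-k)$ for $0\le l\le n$. We apply Lemma 2.2 with these $r=n$ slopes.

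**Lemma 3.1.** *A site is covered if and only if $l_k=k$ and $x_k>g(k)$ for some $k\in\{1,\ldots,n\}$.*

*Proof.* The condition is clearly sufficient. Conversely, suppose that the site is covered. Among the segments containing it that maximize $\text{score}-g(\text{length})$, take a shortest one, with length $k$ and score $x^*$. Then $x^*>g(k)$, and $k\ge1$ because $g(0)\ge0$.

Any segment containing the site, with length $l$ and score $x$, satisfies
$$
x-c_kl\le x-g(l)+g(k)-c_kk\le x^*-c_kk.
$$
The second inequality is strict if $l<k$. Hence $(l_k,x_k)=(k,x^*)$. ∎

**Theorem 3.1 (Recursive computation for concave boundaries).** *Let $g$ be concave with $g(0)\ge0$. Define signed measures $\gamma_1,\ldots,\gamma_n$ by*
$$
\gamma_k=\text{the restriction to }(g(k),\infty)\text{ of }\quad
\beta_k^{c_k}-\sum_{j=1}^{k-1}\gamma_j*K_{k-j}^{(c_k,c_j]}. \tag{3.1}
$$
*Then, for any distribution of increments,*
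$$
\mathbb E[N;\,S_n\in\cdot\,]=\sum_{k=1}^n\gamma_k*V_{n-k}^{c_k}. \tag{3.2}
$$
*In particular,*
$$
\Lambda_n=\sum_{k=1}^n\gamma_k(\mathbb R)\,V_{n-k}^{c_k}(\mathbb R). \tag{3.3}
$$

*Proof.* Let $\kappa$ be the first $k\ge1$ with $l_k=k$ and $x_k>g(k)$. The condition $\kappa=k$ involves only $(l_i,x_i)_{i\le k}$. Let $Q_k$ be the signed measure on such sequences, with $l_k\le n$, that weights their increments by the first $k$ factors on the right of (2.5). Put
$$
\hat\gamma_k=Q_k\{\kappa=k,\ x_k\in\cdot\,\}.
$$

Suppose that consecutive factors of (2.5) are convolved and summed over all lengths with a given total $m$. By (2.3), the result is

- $\beta_m^{c_k}$ for the factors $1,\ldots,k$;
- $K_m^{(c_k,c_j]}$ for the factors $j+1,\ldots,k$;
- $V_m^{c_k}$ for the factors $k+1,\ldots,n+1$.

On $\{\kappa=k\}$ we have $l_k=k$, so the remaining factors have total length $n-k$. Therefore
$$
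\sum_e\operatorname{sign}(e)\,\mathbb P\{\kappa(e)=k,\ S_n\in\cdot\,\}=\hat\gamma_k*V_{n-k}^{c_k}.
$$
Summing over $k$ and using (2.1) and Lemma 3.1 gives (3.2) with $\hat\gamma_k$ in place of $\gamma_k$.

It remains to identify $\hat\gamma_k$. We have $Q_k\{l_k=k,\ x_k\in\cdot\,\}=\beta_k^{c_k}$. If $l_k=k$ and $x_k>g(k)$, then $\kappa=j$ for some $j\le k$, and the factors $j+1,\ldots,k$ have total length $k-j$. Thus
$$
\beta_k^{c_k}=\hat\gamma_k+\sum_{j=1}^{k-1}\hat\gamma_j*K_{k-j}^{(c_k,c_j]}\qquad\text{on }(g(k),\infty).
$$
Since $\hat\gamma_k$ is carried by $(g(k),\infty)$, it satisfies (3.1). ∎

For a linear boundary, the intervals $(c_k,c_j]$ are empty and the sum in (3.1) vanishes. This recovers Theorem 2.1.

### 3.1. Cost of the computation

Let $K^A(z)=\sum_mz^mK_m^A$ and $\Gamma_k(z)=\sum_{j\le k}z^j\gamma_j*K^{(c_k,c_j]}(z)$. Then $\Gamma_1=z\gamma_1$, and for $k\ge2$,
$$
\Gamma_k=\Gamma_{k-1}*K^{(c_k,c_{k-1}]}+z^k\gamma_k.
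$$
The sum in (3.1) is the coefficient of $z^k$ in the first term on the right. Truncate all series at degree $n$ and evaluate the Bell polynomials by (2.3). Each $k$ then requires $O(n^2)$ convolutions on the line, so $\Lambda_n$ requires $O(n^3)$.

For integer increments bounded by $b$ in absolute value, all the measures live on $\{-nb,\ldots,nb\}$. The number of arithmetic operations is then polynomial in $n$ and $b$.

## 4. Maximal inequalities

Here we compare $\Lambda_n$ with $P_n$. The upper bound is Markov's inequality. The lower bound uses the fact that different clusters contain significant segments built from different observations.

### 4.1. Upper and lower bounds for tail probabilities

For $m\le n$, let $D_m$ be the largest number of significant segments in $[0,m]$ no two of which share a step. Put
$$
U_m=\mathbb ED_m,\qquad R_m=-\log\mathbb P\{D_m=0\},\qquad
\pi=\max_{0\le t\le n}\mathbb P\{t\text{ is covered}\}.
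$$
Then $N\le D_n$ and $R_n=-\log(1-P_n)$.

We use Harris's inequality [10]. For independent variables, it says that decreasing events are positively correlated, while an increasing event and a decreasing event are negatively correlated.

**Lemma 4.1.** *For any boundary, $U_n\le R_n$. If $\pi<1$ and $\pi'=-\log(1-\pi)$, then*
$$
R_m\le R_{t-1}+R_{m-t}+\pi'\qquad(1\le t\le m\le n), \tag{4.1}
$$
*and $R_n\le(1+\pi')U_n$.*

*Proof.* Let $T=\min\{t:D_t\ge1\}$. In any family counted by $D_m$, all segments except the first lie in $[T,m]$. Conversely, any such family in $[T,m]$ can be enlarged by a significant segment in $[0,T]$. Hence
$$
U_m=\sum_{t=1}^m\mathbb P\{T=t\}(1+U_{m-t}),\qquad
\mathbb P\{T=t\}=\int_{R_{t-1}}^{R_t}e^{-x}dx.
$$

For the first claim we may assume $R_n<\infty$. Independence gives $R_m\ge R_t+R_{m-t}$, so $R_{m-t}\le R_m-x$ for $x\le R_t$. By induction from $U_0=R_0=0$,
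$$
U_m\le\int_0^{R_m}e^{-x}(1+R_m-x)\,dx=R_m.
$$

Next, $D_m=0$ if neither $[0,t-1]$ nor $[t,m]$ contains a significant segment and $t$ is not covered. These three events are decreasing, so Harris's inequality gives (4.1). In particular, $R_n<\infty$, and $R_{m-t}+\pi'\ge R_m-x$ for $x\ge R_{t-1}$. A second induction gives
$$
(1+\pi')U_m\ge\sum_{t=1}^m\mathbb P\{T=t\}(1+\pi'+R_{m-t})
\ge\int_0^{R_m}e^{-x}(1+R_m-x)\,dx=R_m.\qquad∎
$$

**Theorem 4.1 (Universal two-sided bounds).** *Let the increments be i.i.d. with any distribution on $\mathbb R$, and let $g$ be concave with $g(0)\ge0$. With $\Lambda_n$ given by (3.3),*
$$
1-e^{-\Lambda_n}\le\mathbb P\{S_b-S_a>g(b-a)\text{ for some }0\le a<b\le n\}\le\Lambda_n. \tag{4.2}
$$
*In particular, for $h\ge0$ and $\Lambda_n$ given by (2.6),*
$$
1-e^{-\Lambda_n}\le\mathbb P\{\max_{[0,n]}W_t>h\}\le\Lambda_n. \tag{4.3}
$$

*Proof.* We have $P_n\le\mathbb EN\le U_n\le-\log(1-P_n)$ by Lemma 4.1. Theorems 2.1 and 3.1 evaluate $\mathbb EN$. ∎

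**Remark 4.1 (Sharpness).** The upper bound is an equality for $n=1$. For the lower bound, take $h>0$, and let $Y_1=2h$ with probability $p=\alpha/n$ and $Y_1=-2nh$ otherwise. The clusters are the runs of positive increments. As $n\to\infty$,
$$
\Lambda_n=p+(n-1)p(1-p)\to\alpha,\qquad P_n=1-(1-p)^n\to1-e^{-\alpha}.
$$

**Corollary 4.1 (Changes in either direction).** *Let $g_+$ and $g_-$ be concave and nonnegative at zero. Let $\Lambda_n^\pm$ be given by (3.3) for the increments $\pm Y_i$ and the boundary $g_\pm$. The probability that some segment has its score outside $[-g_-(b-a),\,g_+(b-a)]$ lies between $1-e^{-\Lambda_n^+-\Lambda_n^-}$ and $\Lambda_n^++\Lambda_n^-$.*

*Proof.* The upper bound is the union bound. The absence of an upper crossing is a decreasing event, and the absence of a lower crossing is an increasing event. By Harris's inequality and (4.2), both occur with probability at most $e^{-\Lambda_n^+}e^{-\Lambda_n^-}$. ∎

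### 4.2. Bounds conditional on the total

An unknown baseline is removed by conditioning on $S_n$. Formula (3.2) remains available, but independence is lost. In its place we use a theorem of van den Berg and Jonasson [7]: for a uniformly chosen subset of fixed size of a finite set, and increasing events $A$ and $B$,
$$
\mathbb P(A\,\square\,B)\le\mathbb P(A)\mathbb P(B).
$$
Here $A\,\square\,B$ means that $A$ and $B$ are guaranteed by disjoint parts of the chosen subset.

**Theorem 4.2 (Conditional bounds).** *Let the increments be Bernoulli, Poisson or normal, and let $s$ be a possible value of $S_n$. Let $g$ be concave with $g(0)\ge0$ and $g(n)\ge s$. Put*
$$
\Lambda_{n,s}=\frac1{\mu_n(s)}\sum_{k=1}^{n-1}\big(\gamma_k*V_{n-k}^{c_k}\big)(s),
$$
*where a measure is evaluated at $s$ by its mass or, in the normal case, by its continuous density. Then*
$$
\frac{\Lambda_{n,s}}{1+\Lambda_{n,s}}\le\mathbb P\{N\ge1\mid S_n=s\}\le\Lambda_{n,s}.
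$$

*Proof.* The measure $\gamma_n$ vanishes on $(-\infty,g(n)]$. So (3.2) gives $\Lambda_{n,s}=\mathbb E[N\mid S_n=s]$ in the discrete cases, and for almost every $s\le g(n)$ in the normal case.

In the normal case, both sides are continuous on this half-line. On the left, each summand is the convolution of an integrable density with a bounded one. On the right, $[0,n]$ is not significant, and the other segments of positive length have continuous conditional score distributions. The identity therefore holds for every $s\le g(n)$, which proves the upper bound.

For the lower bound, take $n$ groups of $L$ cells. Choose $r$ of the cells uniformly, and let $C_i$ be the number chosen in group $i$. The conditional law of $(Y_i)$ is obtained as follows:

- Bernoulli: it is the law of $(C_i)$ with $L=1$ and $r=s$.
- Poisson: it is the limit law of $(C_i)$ with $r=s$ and $L\to\infty$.
- Normal with variance $\sigma^2$: it is the limit law of $\big(s/n+2\sigma(C_i-L/2)/\sqrt L\big)$ with $r=nL/2$ and even $L\to\infty$.

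In each cell model, the events $\{D_n\ge j\}$ are increasing, and
$$
\{D_n\ge j+1\}\subset\{D_n\ge j\}\,\square\,\{D_n\ge1\}.
$$
Hence $\mathbb P\{D_n\ge j\}\le\mathbb P\{D_n\ge1\}^j$. This inequality passes to the limit. In the normal case, the reason is that the total is exactly $s$, and the other segments of positive length almost surely avoid the boundary.

With $P=\mathbb P\{N\ge1\mid S_n=s\}$, summation over $j$ gives $\Lambda_{n,s}\le P/(1-P)$. ∎

## 5. Uniform approximation of the whole distribution

The bounds (4.2) are close when $\Lambda_n$ is small. We now show that the lower bound is accurate for all values of $\Lambda_n$, provided that each single point is unlikely to be covered.

**Theorem 5.1 (Poisson approximation).** *For any distribution of increments and any boundary with $\pi<1/9$,*
$$
(1-3\sqrt\pi)R_n\le\Lambda_n\le R_n.
$$
*Consequently, for any value of $\pi$,*
$$
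0\le e^{-\Lambda_n}-(1-P_n)\le3\sqrt\pi. \tag{5.1}
$$

*Proof.* Only the lower bound on $\Lambda_n$ is new, and we may assume $\pi>0$. If $R_n<\sqrt\pi$, it follows from $\Lambda_n\ge1-e^{-R_n}\ge R_n(1-R_n/2)$.

Otherwise, let $L$ be the least integer with $R_L\ge\sqrt\pi$. Since $\pi'\le\frac98\pi\le\frac38\sqrt\pi$, inequality (4.1) gives $R_L\le\frac{11}8\sqrt\pi$.

Divide $[0,n]$ into $M=\lfloor n/L\rfloor$ blocks of length $L$ and one shorter block. Let $\bar R$ be the sum of the values of $R$ at the block lengths, so that $\bar R\ge M\sqrt\pi$. By (4.1) and the monotonicity of $R$,
$$
R_n\le\bar R+M\pi'\le\big(1+\tfrac98\sqrt\pi\big)\bar R.
$$

A cluster that contains significant segments of $j$ different blocks covers at least $j-1$ division points. So $N$ is at least the number of blocks containing a significant segment, minus the number of covered division points. Therefore
$$
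\Lambda_n\ge(1-R_L/2)\bar R-M\pi\ge\big(1-\tfrac{27}{16}\sqrt\pi\big)\bar R.
$$
The claim follows because $\frac{27}{16}+\frac98<3$.

For (5.1), apply $y^{1-\varepsilon}\le y+\varepsilon$ with $y=e^{-R_n}$ and $\varepsilon=3\sqrt\pi$. When $\pi\ge1/9$, the upper bound in (5.1) is trivial. ∎

For likelihood ratio scans, $\pi$ has a bound that does not depend on the model. Let $\psi(\theta)=\log\mathbb Ee^{\theta Y_1}$ be finite on a nonempty set $\Theta\subset(0,\infty)$, and put
$$
\ell(a,b)=\sup_{\theta\in\Theta}\{\theta(S_b-S_a)-(b-a)\psi(\theta)\}.
$$
For $h>0$, we have $\ell(a,b)>h$ exactly when $[a,b]$ is significant for
$$
g(k)=\inf_{\theta\in\Theta}\frac{h+k\psi(\theta)}{\theta}. \tag{5.2}
$$
This boundary is concave with $g(0)\ge0$. It is also finite. Indeed, $\psi(\theta)\ge\theta y+\log\mathbb P\{Y_1\ge y\}$, so $g(k)\ge ky$ whenever $\mathbb P\{Y_1\ge y\}\ge e^{-h/n}$.

**Corollary 5.1.** *For every distribution of increments, every such $\Theta$, and all $n\ge1$ and $h>0$,*
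$$
0\le e^{-\Lambda_n}-\mathbb P\{\max_{0\le a<b\le n}\ell(a,b)\le h\}\le9(1+h)^{3/2}(1+\log n)\,e^{-h/2}.
$$

*Proof.* Let $I(x)=\sup_{\Theta}\{\theta x-\psi(\theta)\}$. If $I(x)>\delta\ge0$, choose $\theta$ with $\theta x-\psi(\theta)>\delta$. Doob's inequality for the martingale $e^{\theta S_k-k\psi(\theta)}$ shows that
$$
\mathbb P\{S_k/k\ge x\text{ for some }k\ge m\}\le e^{-m\delta}.
$$
The set $\{I>\delta\}$ is an open half-line. Hence the same bound holds for the event that $I(S_k/k)>\delta$ for some $k\ge m$.

Put $q=1+1/h$, and cover $[1,n]$ by at most $1+(1+h)\log n$ ranges $[m,qm)$. Let $0\le y\le h$. Within one range, $\ell(0,k)>y$ implies $I(S_k/k)>y/(qm)$. This happens for some $k$ in the range with probability at most $e^{-y/q}\le e^{1-y}$. Thus $Z=\max_{0\le k\le n}\ell(0,k)$ satisfies
$$
\mathbb P\{Z>y\}\le Ae^{-y}\quad(y\le h),\qquad A=e(1+h)(1+\log n).
$$

For $a\le t\le b$, we have $\ell(a,b)\le\ell(a,t)+\ell(t,b)$. Let $Z'$ be an independent copy of $Z$, and let $E,E'$ be independent standard exponential variables. Then
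$$
\pi\le\mathbb P\{Z+Z'>h\}\le\mathbb P\{E+E'>h-2\log A\}\le A^2(1+h)e^{-h}.
$$
Now apply (5.1). ∎

For CUSUM, the dependence on $n$ disappears and the rate improves.

**Theorem 5.2 (Uniform law of the CUSUM maximum).** *Suppose that $\mathbb Ee^{Y_1}\le1$ and $h\ge5$, and put $\eta=(1+h)e^{-h}$. For all $n$, with $\Lambda_n$ given by (2.6),*
$$
e^{-(1+10\eta)\Lambda_n}\le\mathbb P\{\max_{[0,n]}W_t\le h\}\le e^{-\Lambda_n}.
$$
*The two bounds differ by at most $4\eta$.*

The proof is in the Appendix. If $\mathbb Ee^{\lambda Y_1}\le1$ for some other $\lambda>0$ and $\lambda h\ge5$, the theorem applies to $\lambda Y_i$ and $\lambda h$. Unlike Iglehart's limit theorem, it allows lattice increments and $\mathbb EY_1e^{Y_1}=\infty$, and the distribution may vary with $n$.

## 6. Practical applications

### 6.1. Testing for transient changes

Let $Y_i=\log(dG/dF)(X_i)$ for mutually absolutely continuous distributions $F$ and $G$, and let the $X_i$ be i.i.d. with law $F$. Write $P_n(h)$ and $\Lambda_n(h)$ for the constant boundary $h$. For $0<\alpha<1$, define the exact threshold and the proposed threshold by
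$$
h^*(\alpha)=\inf\{h\ge0:P_n(h)\le\alpha\},\qquad
h(\alpha)=\inf\{h\ge0:\Lambda_n(h)\le\alpha\}.
$$
Both $P_n$ and $\Lambda_n$ are right-continuous in $h$. By (4.3), the test that rejects when $\max_{[0,n]}W_t>h(\alpha)$ has level at most $\alpha$, and
$$
h^*(\alpha)\le h(\alpha)\le h^*(1-e^{-\alpha})
$$
for all such $F$ and $G$ and all $n$.

The threshold obtained from (1.2) has no such guarantee. It is never below $\log(1/\alpha)$, whereas $h^*(\alpha)\to0$ when $n$ is fixed and a normal mean shift tends to zero.

### 6.2. Changes of unknown magnitude

If $G$ ranges over a one-parameter exponential family through $F$, take $Y_i$ to be the sufficient statistic. The one-sided GLR test has the boundary (5.2), so Theorem 4.1 and Corollary 5.1 apply. Corollary 4.1 covers the two-sided test.

Theorem 4.1 also applies, for any noise distribution and any $x\ge0$, to
$$
g(k)=x\sqrt k\qquad\text{and}\qquad g(k)=x\sqrt k+\sqrt{2k\log(en/k)}.
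$$
These are the boundaries of the standardized scan [13, 23] and the multiscale scan [8]. Scans with a restricted range of window lengths do not have concave boundaries and are not covered.

### 6.3. Unknown baseline

Tests against an epidemic alternative with an unknown baseline are used in epidemiology [16] and in DNA copy number analysis [20]. Consider Bernoulli, Poisson or normal data, the last with known variance. Given $S_n=s$, the one-sided likelihood ratio test rejects if some segment, of length $k$ and score $x$, satisfies
$$
\theta_1x-k\psi(\theta_1)+\theta_0(s-x)-(n-k)\psi(\theta_0)>h+\sup_\theta\{\theta s-n\psi(\theta)\}
$$
for some $\theta_1>\theta_0$, where $h>0$.

For each pair $(\theta_0,\theta_1)$, this says that $x$ exceeds an affine function of $k$. That function is positive at $k=0$ and exceeds $s$ at $k=n$. The infimum of these functions therefore meets the conditions of Theorem 4.2. If $\Lambda_{n,s}=0.05$, the conditional level lies between $0.0476$ and $0.05$, whatever the baseline.

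### 6.4. Sequential detection

For the stopping time $T$ of Page's rule or of the one-sided GLR rule, $\mathbb P\{T\le n\}=P_n$. The measures $\gamma_k$ do not depend on $n$, so one recursion serves all horizons. Under the assumptions of Theorem 5.2, the mean time to a false alarm of Page's rule satisfies
$$
\sum_{n\ge0}e^{-(1+10\eta)\Lambda_n}\le\mathbb ET\le\sum_{n\ge0}e^{-\Lambda_n},\qquad\Lambda_0=0.
$$

### 6.5. Queuing systems

In a GI/GI/1 queue that starts empty, let $Y_i$ be a service time minus the following interarrival time. Then (4.3) bounds the probability that one of the first $n+1$ customers waits longer than $h$. The same formula applies to light and heavy tails, and to stable, critical and overloaded queues.

## Appendix. Proof of Theorem 5.2

The case $Y_1\equiv0$ is trivial. Otherwise $\mathbb EY_1<0$, possibly $-\infty$. We run the walk for all $t\ge0$ and call a segment significant if its score exceeds $h$. The *count* of a time interval is the largest number of significant segments in it with no shared step.

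By Doob's inequality, $\sup_tS_t$ and each $W_t$ are stochastically dominated by a standard exponential variable. So any fixed point is covered with probability at most $\eta\le6e^{-5}<0.041$. Lemma 4.1 gives
$$
R_n\le(1+1.05\eta)U_n. \tag{A.1}
$$
It remains to compare $U_n$ with $\Lambda_n$.

*Blocks.* Let $\sigma_0=0$ and $\sigma_j=\min\{t>\sigma_{j-1}:S_t\le S_{\sigma_{j-1}}-1\}$. The blocks $[\sigma_{j-1},\sigma_j]$ carry i.i.d. pieces of the walk with finite mean duration. Let $D^{(j)}$ be the count of block $j$, and put $d=\mathbb ED^{(1)}<\infty$ and $p=\mathbb P\{D^{(1)}\ge1\}$.

The walk is at its running minimum at each $\sigma_j$. Hence every significant segment can be shortened to a significant segment inside one block. A drop by $x>0$ takes at most $\lceil x\rceil$ blocks, so
$$
\text{the expected count until the walk first drops by }x\text{ is at most }(x+1)d. \tag{A.2}
$$

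*One block.* Let $T$ be the first time at which a significant segment ends. If $D^{(1)}\ge1$, then $T<\sigma_1$ and $S_T>h-1$. Hence $p\le e^{1-h}\le e\eta/6$.

On this event we also have $S_T+2\le e\eta\,e^{S_T}$, because $(x+2)e^{-x}$ decreases for $x\ge-1$. The block ends after a further drop by $S_T+1$. By the strong Markov property, (A.2) and optional stopping,
$$
d-p\le d\,\mathbb E[S_T+2;\,T<\sigma_1]\le e\eta\,d.
$$
In particular, $d\le p/(1-e\eta)\le2\eta/3$.

*Separation of clusters.* Call block $j$ *closed* if $\sup_{t\ge\sigma_j}(S_t-S_{\sigma_j})\le h$. This event is independent of the first $j$ blocks and has probability at least $1-e^{-h}$. It implies that $\sigma_j$ is not covered, so significant segments in different closed blocks belong to different clusters.

Let $J=\min\{j:\sigma_j\ge n\}$. Then
$$
D_n-N\le\sum_{j\le J}\Big(D^{(j)}-\mathbf 1\{D^{(j)}\ge1,\ \text{block }j\text{ is closed}\}\Big).
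$$
Indeed, this holds when the last count is taken only up to time $n$, and each summand is nondecreasing in the count. The event $\{J\ge j\}$ is independent of the $j$th summand, so
$$
U_n-\Lambda_n\le(d-p+pe^{-h})\,\mathbb EJ\le3\eta\,d\,\mathbb EJ.
$$

*The last block.* By Wald's identity, $d\,\mathbb EJ=\mathbb E\sum_{j\le J}D^{(j)}$. The sum is at most $D_n+\mathbf 1\{n\text{ is covered}\}$ plus the count of $[n,\sigma_J]$.

After time $n$, the block ends by the time the walk has dropped by $W_n+1$. By (A.2), the last count has mean at most $(\mathbb EW_n+2)d\le3d\le2\eta$. Therefore
$$
U_n-\Lambda_n\le3\eta(U_n+3\eta). \tag{A.3}
$$

*Conclusion.* If $U_n\ge3\eta$, then (A.1) and (A.3) give
$$
R_n\le\frac{1+1.05\eta}{1-6\eta}\,\Lambda_n\le(1+10\eta)\Lambda_n.
$$
If $U_n<3\eta$, then $P_n\le\Lambda_n<3\eta$, and
$$
R_n\le\frac{P_n}{1-P_n}\le\frac{\Lambda_n}{1-3\eta}\le(1+10\eta)\Lambda_n.
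$$
Together with $\Lambda_n\le R_n$, this proves both bounds of the theorem. Their difference is at most $10\eta\,\Lambda_ne^{-\Lambda_n}\le4\eta$. ∎
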